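# Minimum depth-k spanning trees with weights in [1, t]: the approximation threshold up to constant factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum spanning tree problem with depth at most $k$ and edge weights in $[1,t]$, where $k$ and $t$ are fixed. Monnot (2002) approximated it within the factor $1+\tau$, where $\tau=(t-1)/k$. We determine how far this bound can be improved. Unless $NP\subseteq BPP$, the best factor achievable in randomized polynomial time is
$$1+\Theta\Big(\min\Big\{\tau,\ \sqrt{\tau/\ln(2+\tau)},\ \ln t\Big\}\Big),$$
with constants independent of $k$ and $t$. Under the same assumption, it is $\ln t\pm O(\ln\ln t)$ when $t$ is large and $\tau\ge(\ln t)^{11}$. The lower bounds use only the two weights $1$ and $t$. The upper bounds are unconditional, with running times that are polynomials of degree depending on $t$.

**Keywords.** Approximation algorithms, hardness of approximation, hop-constrained spanning tree, bounded weights.

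## 1. Introduction

When all feasible solutions of a graph problem have the same number of edges, and all weights lie in $[1,t]$, every solution is within a factor $t$ of the optimum. Monnot [14] showed that any differential approximation improves on this trivial bound. One of his main examples is the spanning tree of depth at most $k$. By cutting an unconstrained optimal tree at every $k$-th level, he obtained the factor $1+(t-1)/k$ for the minimization version (see [14], Corollary 3.3). The purpose of this paper is to find the correct dependence on the two parameters.

With unrestricted weights, the problem is approximable within $O(\ln n)$ for each fixed $k$ (see Kortsarz and Peleg [12], and Hershkowitz and Huang [10] for a recent account). For metric weights, see Althaus et al. [3] and Kantor and Peleg [11]. Their results do not cover our problem, since weights in $[1,t]$ need not be metric when $t>2$. Alfandari and Paschos [1] gave the factor $5/4$ for depth two and weights one and two.

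Put $\tau=(t-1)/k$. Two more bounds follow routinely from known work. Greedy covering gives the factor $O(\ln t)$ for large $t$. In the other direction, the hardness of domination in graphs of bounded degree (see Trevisan [17], Chlebík and Chlebíková [7]) gives a lower bound of order $\ln\tau$. To our knowledge, nothing stronger was available. For $\tau=\ln k$, for instance, these bounds leave the exponential gap between $\ln\tau$ and $\tau$. We show that neither end is correct.

### 1.1. Approximation factors and results

**Definition 1.1.** Fix an integer $k\ge2$ and a rational $t>1$. An instance of *Min $k$-depthSTP$_r[t]$* is a complete graph on $V\cup\{r\}$, where $|V|=n$, with rational weights $d(e)\in[1,t]$. A spanning tree is *feasible* if every vertex is at most $k$ edges away from the root $r$. The least weight of a feasible tree is denoted by $OPT$.

The *threshold* $\beta(k,t)$ is the infimum of the numbers $\beta$ for which some randomized polynomial-time algorithm always returns a feasible tree, of expected weight at most $\beta\cdot OPT$.

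The standard ratio of [14] is the inverse of the factor used here. Observe that $OPT\ge n$. Throughout the paper, all implicit constants are absolute, and
$$\tau=\frac{t-1}{k},\qquad \varphi=\min\Big\{\tau,\ \sqrt{\frac{\tau}{\ln(2+\tau)}},\ \ln t\Big\}.$$

**Theorem 1.2.** *There are constants $c,C>0$ such that, for all $k$ and $t$:*

*(i) $\beta(k,t)\le1+C\varphi$;*

*(ii) unless $NP\subseteq BPP$, $\beta(k,t)\ge1+c\varphi$, even when all weights are $1$ or $t$.*

For large $k$ there are therefore three regimes. The error in Monnot's bound has the optimal order while $\tau$ is bounded. The threshold then grows like $\sqrt{\tau/\ln\tau}$, until $\tau$ is about $\ln^2k\,\ln\ln k$. After that point it has order $\ln t$. In most of the last regime we also obtain the leading constant.

**Theorem 1.3.** *Let $t$ be sufficiently large. Then $\beta(k,t)\le\ln t+\ln\ln t+O(1)$. If $\tau\ge(\ln t)^{11}$ and $NP\not\subseteq BPP$, then $\beta(k,t)\ge\ln t-11\ln\ln t-3$, even when all weights are $1$ or $t$.*

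Informally, the square root arises as follows. Suppose that a group of vertices is reached through $m$ disjoint paths of about $k$ edges each. Giving the group its own edge to the root costs about $\tau/m$ per vertex. Serving it through the paths may lose a factor $m/\ln m$, but no more. These two losses are equal when $m$ has order $\sqrt{\tau\ln\tau}$.

Section 2 collects the elementary bounds. Section 3 proves the main lower bounds. Section 4 gives the matching algorithm and completes the proofs of both theorems. Section 5 states some open questions.

## 2. Elementary properties

Let $T_0$ be a minimum spanning tree, rooted at $r$. Clearly $d(T_0)\le OPT$. For an integer $p\ge1$, classify the vertices of $V$ by their level in $T_0$ modulo $p$. In a smallest class, delete the edge from each vertex to its father. The resulting components are the *$p$-pieces*. They have height at most $p-1$, and at most $n/p$ of them avoid $r$.

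**Proposition 2.1** (Monnot [14]). $\beta(k,t)\le1+\tau$.

*Proof.* Join the top of each $k$-piece avoiding $r$ to $r$. The tree obtained is feasible, and its weight is at most $d(T_0)+(t-1)n/k$. □

An edge set $H$ *serves* $v$ if it contains a path of at most $k$ edges from $r$ to $v$. If $H$ serves all of $V$, a breadth-first search tree of $H$ is feasible and weighs at most $d(H)$. A *branch* is a tree that contains $r$ and has depth at most $k$. A family of branches *covers* the vertices lying in its members.

**Lemma 2.2.** *For every integer $s\ge1$, the set $V$ can be covered by branches with at most $2s$ edges each and total weight at most $(1+t/s)OPT$.*

*Proof.* Start from an optimal tree. While it has at least $s$ edges, take a deepest vertex $v$ with at least $s$ edges below it. Each child of $v$ accounts for at most $s$ of these edges, so some set of children accounts for between $s$ and $2s-1$ of them. Detach these edges, keeping $v$ in the tree. If $v\ne r$, add the edge $rv$ to the detached part. No depth increases, so the result is a branch.

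At most $n/s$ edges are added in all, and the tree left at the end is also a branch. □

**Proposition 2.3.** *For $t\ge3$, we have $\beta(k,t)\le\ln t+\ln\ln t+O(1)$.*

*Proof.* Take $s=\lceil t\ln t\rceil$ and list all branches with at most $2s$ edges. For weighted set cover with sets of size at most $2s$, the greedy algorithm has the classical guarantee $1+\ln(2s)$. By Lemma 2.2, it covers $V$ at weight at most $(1+\ln(2s))(1+1/\ln t)OPT$. □

We now turn to instances with two weights. For a graph $G$ on $V$, let $I(G)$ give weight $1$ to the edges of $G$ and weight $t$ to all other edges, including those at $r$. A set $D\subseteq V$ is *$(k-1)$-dominating* if every vertex is within distance $k-1$ of $D$ in $G$. Let $\gamma(G)$ be the least size of such a set.

In a feasible tree, the lower ends of the edges of weight $t$ form a $(k-1)$-dominating set. Conversely, we can join such a set to $r$ and grow a breadth-first forest from it in $G$. Hence
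$$OPT(I(G))=n+(t-1)\gamma(G).\tag{2.1}$$

**Proposition 2.4.** *There is a constant $\varepsilon_0>0$ such that $\beta(k,t)\ge1+\varepsilon_0\tau/(\tau+4)$ unless $NP\subseteq BPP$, even for weights $1$ and $t$.*

*Proof.* For some $\varepsilon_0>0$, it is $NP$-hard to approximate minimum dominating set within $1+\varepsilon_0$ in graphs $G_0$ of maximum degree three (see Alimonti and Kann [2]). Build $G$ by attaching a path of $k-2$ new vertices to each vertex of $G_0$.

Every dominating set of $G_0$ is $(k-1)$-dominating in $G$. Conversely, take a $(k-1)$-dominating set of $G$ and move each of its vertices to the base of its path. Looking at the far ends of the paths shows that the result dominates $G_0$. So $\gamma=\gamma(G)$ is the domination number of $G_0$, and $n\le4k\gamma$.

By (2.1), an algorithm with factor $1+\eta$ yields a dominating set of $G_0$ of expected size at most
$$\gamma+\eta\big(\gamma+n/(t-1)\big)\le\gamma\big(1+\eta(1+4/\tau)\big).$$
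If $\eta(1+4/\tau)<\varepsilon_0$, Markov's inequality and repetition give $NP\subseteq BPP$. □

## 3. The lower bounds

Equation (2.1) shows what is required: a gap in $\gamma(G)$, for graphs with only $O(t)$ vertices per dominating vertex. A private path for each element to be covered, as in Proposition 2.4, is too expensive. We therefore let exponentially many elements share a few paths, and we keep very few constraints of the starting instance.

We use partition systems and many-prover tests in the manner of Feige [8]. Random sampling of constraints goes back to Trevisan [17]. Lee and Manurangsi [13] observed that starting from a much smaller soundness avoids a logarithmic loss in the sampling.

A *Label Cover* instance consists of a biregular bipartite graph with sides $U,W$, two alphabets $\Sigma,\Sigma'$, and a map $\pi_{uw}:\Sigma\to\Sigma'$ for each edge $uw$. A labeling of $U$ by $\Sigma$ and of $W$ by $\Sigma'$ satisfies $uw$ if $\pi_{uw}$ sends the label of $u$ to that of $w$. The instance is *satisfiable* if some labeling satisfies all edges. It is *$\delta$-sound* if no labeling satisfies more than a fraction $\delta$ of them.

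**Theorem 3.1** (Arora et al. [4], Raz [15]; see Feige [8] for regularity). *There is a constant $c_0$ such that, for every $\delta\in(0,1/2]$, it is $NP$-hard to distinguish satisfiable from $\delta$-sound instances with $|\Sigma|,|\Sigma'|\le\delta^{-c_0}$.*

### 3.1. The construction

Write $[q]=\{1,\dots,q\}$. The parameters are positive integers $q,R,\Delta$ and a set of words $\Omega\subseteq[q]^R$. They depend only on $k$ and $t$.

A random *test* consists of a uniform vertex $w\in W$, independent uniform neighbors $u_1,\dots,u_q$ of $w$, and an independent uniform function $h:\Sigma'\to[R]$. For each *position* $(i,j)\in[q]\times[R]$, in row $i$ and column $j$, put
$$C_{ij}=\{(u_i,a):a\in\Sigma,\ h(\pi_{u_iw}(a))=j\}.$$

**[SharedPaths]**

*input:* a Label Cover instance;

*output:* a graph $G$.

1. Create the *core* $U\times\Sigma$, and make each set $\{u\}\times\Sigma$ a clique.
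2. Draw $N=\Delta|U|$ independent tests.
3. For each test, create a *gadget* as follows.
   - For each $z\in\Omega$, create a vertex, called the *tip* $z$.
   - For each $(i,j)$ with $C_{ij}\ne\emptyset$, create a path of $k-2$ vertices. Join its first vertex to all of $C_{ij}$, and its last vertex to all tips $z$ of the gadget with $z_j=i$. If $k=2$, join these tips directly to $C_{ij}$.

The graph has at most $\theta|U|$ vertices, where
$$\theta=|\Sigma|+\Delta(qRk+|\Omega|).\tag{3.1}$$

Let $X$ be a subset of the core, and write $X_u=\{a:(u,a)\in X\}$. In a given test, position $(i,j)$ is *lit* if $X$ meets $C_{ij}$. A word $z$ *avoids* a set of positions if that set contains no pair $(z_j,j)$. We say that $X$ *fails* the test if some word of $\Omega$ avoids the lit positions.

**Lemma 3.2.** *(i) If the instance is satisfiable, then $\gamma(G)\le|U|$.*

*(ii) If $D$ is $(k-1)$-dominating, its intersection with the core fails at most $|D|$ tests.*

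*Proof.* For (i), take the $|U|$ core vertices given by a satisfying labeling. Every core vertex is within distance $1$ of them, so every path vertex is within distance $k-1$. In a test, let $j$ be the image under $h$ of the label of $w$. Each set $C_{ij}$, $i\in[q]$, contains a chosen vertex. Hence every tip is within distance $k-1$ as well.

For (ii), a path leaving a gadget must enter the core, and it needs at least $k-1$ edges to get there from a tip. Thus the only vertices outside the gadget within distance $k-1$ of the tip $z$ are those of $\bigcup_jC_{z_j,j}$. So $D$ has a vertex in the gadget of each failed test. The gadgets are disjoint. □

Two distinct rows $i,i'$ form a *$b$-collision* if $|X_{u_i}|,|X_{u_{i'}}|\le b$ and the sets $\pi_{u_iw}(X_{u_i})$ and $\pi_{u_{i'}w}(X_{u_{i'}})$ intersect.

**Lemma 3.3.** *(i) In a $\delta$-sound instance, for fixed $X$, a random test has a $b$-collision with probability at most $q^2b^2\delta$.*

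*(ii) At most $e^{|U|}|\Sigma|^{g|U|}$ subsets of the core have size at most $g|U|$.*

*(iii) Suppose that each member of a family of sets of positions is avoided by a uniform word with probability at least $p$. Then some $\Omega$ with $|\Omega|\le\lceil qR/p\rceil$ contains an avoiding word for every member.*

*Proof.* For (i), label each $u$ by a uniform element of $X_u$. Independently, let each $w$ choose a uniform neighbor $u'$ and a uniform element of $\pi_{u'w}(X_{u'})$. Use arbitrary labels when a set is empty. If two given rows collide with probability $p$, this labeling satisfies an expected fraction at least $p/b^2$ of the edges. Hence $p\le b^2\delta$, and we sum over the pairs of rows.

For (ii), use $\sum_X|\Sigma|^{-|X|}=(1+1/|\Sigma|)^{|U||\Sigma|}\le e^{|U|}$.

For (iii), a choice of $\lceil qR/p\rceil$ independent uniform words is unsuitable with probability at most $2^{qR}e^{-qR}<1$. □

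**Lemma 3.4.** *Fix $\delta$. Suppose that, on the $\delta$-sound instances of Theorem 3.1, we have $\gamma(G)>g|U|$ with probability at least $2/3$. Then, unless $NP\subseteq BPP$,*
$$\beta(k,t)\ge\frac{g}{1+\theta/(t-1)},$$
*even for weights $1$ and $t$.*

*Proof.* By (2.1), a satisfiable instance always gives $OPT\le(\theta+t-1)|U|$. A sound instance gives $OPT>g(t-1)|U|$ with probability at least $2/3$.

Consider an algorithm with a smaller factor than the one stated. In the satisfiable case, by Markov's inequality, it finds a tree of weight at most $g(t-1)|U|$ with probability bounded away from zero. Repeating it on the same graph distinguishes the two cases. □

### 3.2. Two choices of parameters

**Theorem 3.5.** *There are constants $\varepsilon>0$ and $R_0$ with the following property. Let $R\ge R_0$ be an integer with $16R^2\ln R\le\tau$ and $2R\le\ln t$. Then $\beta(k,t)\ge\varepsilon R/2$ unless $NP\subseteq BPP$, even for weights $1$ and $t$.*

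*Proof.* Take
$$q=4\lceil\log_2R\rceil,\quad \Delta=R,\quad \delta=R^{-7},\quad \varepsilon=\min\{2^{-16},1/(28c_0)\},\quad g=\varepsilon R.$$
Thus $g|U|=\varepsilon N$. A set with at most $q/2$ positions in each column is avoided by a uniform word with probability at least $2^{-R}$. Choose $\Omega$ by Lemma 3.3 (iii) for these sets, so that $|\Omega|\le qR2^R$.

For $R_0$ large we have $q\le8\ln R$, and (3.1) gives
$$\theta\le qR^2k+\big(R^{7c_0}+qR^22^R\big)\le\frac{t-1}{2}+e^R\le t-1.$$
By Lemma 3.4, it remains to show that a $\delta$-sound instance gives $\gamma(G)>\varepsilon N$ with probability at least $2/3$. We treat large and small lists $X_u$ separately.

*Large lists.* Let $Y\subseteq U$ with $|Y|\le|U|/256$. Call a test *$Y$-heavy* if $u_i\in Y$ for at least $q/4$ rows $i$. Each $u_i$ is uniform in $U$, so by Markov's inequality this has probability at most $1/64$. The probability that some such $Y$ has at least $N/4$ heavy tests is therefore at most
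$$2^{|U|}\,2^N\,64^{-N/4}=2^{|U|(1-R/2)}.\tag{3.2}$$

*Small lists.* Fix $X$ with $|X|\le\varepsilon N$. Call row $i$ *small* if $|X_{u_i}|\le R/256$. Call a test *$X$-crowded* if some column has at least $q/4$ lit positions in small rows.

Condition on a choice of $w,u_1,\dots,u_q$ with no $(R/256)$-collision. The projected lists of the small rows are then disjoint. In a fixed column, the positions in small rows are therefore lit independently, each with probability at most $1/256$. At least $q/4$ of them are lit with probability at most $2^q256^{-q/4}=2^{-q}$. With Lemma 3.3 (i), a test is $X$-crowded with probability at most
$$q^2R^2\delta+R2^{-q}\le R^{-2}.$$
By Lemma 3.3 (ii), the probability that some such $X$ has at least $N/4$ crowded tests is at most
$$e^{|U|}R^{7c_0\varepsilon N}\,2^NR^{-N/2}\le(2eR^{-1/4})^N.\tag{3.3}$$

For $R_0$ large, (3.2) and (3.3) add up to less than $1/3$. Suppose that neither event occurs, and let $|X|\le\varepsilon N$. The set $Y=\{u:|X_u|>R/256\}$ has at most $256\varepsilon|U|\le|U|/256$ elements. So more than $N/2$ tests are neither $Y$-heavy nor $X$-crowded. In each of them, every column has at most $q/2$ lit positions, and $X$ fails. By Lemma 3.2 (ii), no $(k-1)$-dominating set has size at most $\varepsilon N$. □

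When $\tau$ is larger, we can afford more tests and more paths. This recovers the leading constant.

**Theorem 3.6.** *If $t$ is sufficiently large and $\tau\ge(\ln t)^{11}$, then $\beta(k,t)\ge\ln t-11\ln\ln t-3$ unless $NP\subseteq BPP$, even for weights $1$ and $t$.*

*Proof.* Take
$$q=\lfloor\ln t-11\ln\ln t\rfloor,\quad R=4q^5,\quad \Delta=q^3,\quad \delta=1/(4q^7),\quad g=q-1.$$
Call a set of positions *thin* if it has at most $q^2$ elements, no two in the same column. A uniform word avoids a thin set with probability at least $(1-1/q)^{q^2}\ge e^{-q-2}$. Choose $\Omega$ by Lemma 3.3 (iii) for the thin sets. Then $\theta=O(q^9(k+e^q))=O(t/\ln^2t)$, so $\theta\le(t-1)/q$.

Consider a $\delta$-sound instance, and fix $X$ with $|X|\le g|U|$. In a random test, $\sum_i|X_{u_i}|$ has mean at most $q(q-1)$. It is therefore at most $q^2$ with probability at least $1/q$. A $q^2$-collision has probability at most $q^6\delta=1/(4q)$. Given at most $q^2$ distinct labels, $h$ identifies two of them with probability at most $q^4/R=1/(4q)$. Hence the lit set is thin, and $X$ fails, with probability at least $1/(2q)$.

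By Chernoff's bound, $X$ fails at least $N/(4q)=q^2|U|/4$ tests, except with probability $\exp(-q^2|U|/16)$. By Lemma 3.3 (ii), there are only $\exp(O(q\ln q)|U|)$ sets $X$. So, with probability at least $2/3$, each of them fails more than $g|U|$ tests, and then $\gamma(G)>g|U|$. Lemma 3.4 gives $\beta(k,t)\ge(q-1)/(1+1/q)\ge q-2$. □

## 4. The matching upper bound

In this section we obtain the factor $O(\sqrt{\tau/\ln\tau})$ for arbitrary weights in $[1,t]$. We sample branches from a linear program and then repair the solution inside balls. A ball of large total weight can pay for an edge to the root. A ball of small total weight has a small boundary, and the sample usually reaches this boundary at suitable depths.

The program uses local distributions in the spirit of Sherali and Adams [16]. Our distances mix hops and weights, as in Haeupler et al. [9], and the choice of radii follows the ball growing of Awerbuch and Peleg [5].

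### 4.1. A sampling lemma

Let $\mathcal S$ be a finite set. A *sample of rate* $x=(x_S)$ contains each $S\in\mathcal S$ independently with probability $1-e^{-x_S}$. Rates add when we take the union of independent samples.

The next lemma is the source of the logarithm under the square root: multiplying the rates by $O(K)$ is enough for a boundary with order $K\ln K$ vertices. Its proof uses two standard facts about independent bits (see Boucheron et al. [6]).

- *Harris's inequality:* increasing events are positively correlated.
- *The Efron–Stein inequality:* if bit $i$ equals $1$ with probability $p_i$, and changing it changes a function by at most $c_i$, then the function has variance at most $\sum_ip_ic_i^2$.

**Lemma 4.1.** *Let $K$ be sufficiently large, and let $P$ be a set with $|P|\le(K\ln K)/10$. Give each $S\in\mathcal S$ a function $h_S:P\to\mathbb N\cup\{\infty\}$, and write $h_A=\min_{S\in A}h_S$ for $A\subseteq\mathcal S$, with $h_\emptyset=\infty$.*

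*Let $A$ be a random subset of $\mathcal S$ with $\Pr[S\in A]\le x_S$ for all $S$, and let $Z$ be a sample of rate $12Kx$. With probability at least $1-K^{-2}$, some possible value of $A$ satisfies $h_Z\le h_A$ on all of $P$.*

*Proof.* The conclusion is preserved when $Z$ grows. By four independent repetitions, it suffices to bound the failure probability by $K^{-1/2}$ for a sample of rate at most $3Kx$.

Put $u=(2\ln K)/K$ and $b=\ln^2K$. For $s\in P$, let $a_s$ be the least $a\in\mathbb N\cup\{\infty\}$ with $\Pr[h_A(s)\le a]\ge u$. Define
$$\Gamma(A)=\{s\in P:h_A(s)<a_s\}.$$

Let $Z_0$ be a sample of rate $Kx$. If $a_s$ is finite, the elements $S$ with $h_S(s)\le a_s$ have total $x$-value at least $u$. Thus, except with probability $|P|K^{-2}$,
$$h_{Z_0}(s)\le a_s\quad\text{for all }s\in P.\tag{4.1}$$
For every $A$, this settles the points outside $\Gamma(A)$.

Each $s$ lies in $\Gamma(A)$ with probability less than $u$, so $|\Gamma(A)|$ has mean at most $b/5$. Let $\nu$ be the law of $A$ conditioned on $|\Gamma(A)|\le b$, an event of probability at least $1/2$. For each $A$ in the support of $\nu$, choose $A'\subseteq A$ with at most $b$ members and $h_{A'}=h_A$ on $\Gamma(A)$. Put $y_S=\nu(S\in A')$. Then
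$$y_S\le2x_S,\qquad \sum_Sy_S\le b,\qquad \nu(s\in\Gamma(A))\le2u.\tag{4.2}$$
Moreover, $y_S>0$ implies $|\Gamma(\{S\})|\le b$, since $\Gamma(\{S\})\subseteq\Gamma(A)$ whenever $S\in A$.

Let $Z_1$ be an independent sample of rate $Ky$. Let $E_A$ be the event that $h_{Z_1}\le h_A$ on $\Gamma(A)$, and consider the random variable
$$\xi=\nu\{A:E_A\text{ holds}\}.$$
We bound its mean and its variance.

Put $F_s(a)=\nu(h_A(s)\le a)$. For $a<a_s$, the choice of $A'$ gives $\sum_{S:\,h_S(s)\le a}y_S\ge F_s(a)$. By Harris's inequality,
$$\Pr[E_A]\ge\prod_{s\in P}\big(1-e^{-KF_s(h_A(s))}\big),$$
where including the factors for $s\notin\Gamma(A)$ only lowers the product. Under $\nu$, the variable $F_s(h_A(s))$ stochastically dominates a uniform variable on $[0,1]$. The function $v\mapsto-\ln(1-e^{-Kv})$ is positive and decreasing, and its integral over $(0,\infty)$ is $\pi^2/(6K)<2/K$. Jensen's inequality now gives
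$$\mathbb E\,\xi\ge e^{-2|P|/K}\ge K^{-1/5}.\tag{4.3}$$

Adding $S$ to $Z_1$, or removing it, can affect $E_A$ only if $\Gamma(\{S\})$ meets $\Gamma(A)$. When $y_S>0$, this changes $\xi$ by at most $2ub$, by (4.2). The Efron–Stein inequality gives
$$\operatorname{Var}\xi\le\sum_SKy_S(2ub)^2\le\frac{16\ln^8K}{K}.\tag{4.4}$$

By (4.3), (4.4) and Chebyshev's inequality, $\Pr[\xi=0]\le16K^{-3/5}\ln^8K$. If $\xi>0$ and (4.1) holds, then $Z_0\cup Z_1$ has the required property. Its rate is at most $3Kx$, and the two failure probabilities add up to at most $K^{-1/2}$ for large $K$. □

### 4.2. The relaxation and the balls

Until the end of Section 4.3, assume that $k\ge600$ and that $\tau\ge\tau_0$, a large constant. We also assume $n\ge t$, since smaller instances are solved by enumeration. Put
$$K=\sqrt{\tau/\ln\tau},\quad M=\frac{K\ln K}{30},\quad \rho=\Big\lfloor\frac{k}{600}\Big\rfloor,\quad \Lambda_j=\frac tk\,\tau^{-j/5}\quad(0\le j\le3).$$
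Then $M=\Theta(\sqrt{\tau\ln\tau})$, $k\le1200\rho$, $\rho M\le t$ and $\Lambda_j\ge2$.

Let $\mathcal S$ be the set of branches with at most $2\lceil t\rceil$ edges. Our linear program has a variable $x_S\ge0$ for each $S\in\mathcal S$. For each $Q\subseteq V$ with $|Q|\le t$, it also has a probability distribution $p_Q$ on the families $A\subseteq\mathcal S$ that cover $Q$ and have at most $t$ members. The program is
$$\min\sum_Sd(S)x_S\quad\text{subject to}\quad\sum_{A\ni S}p_Q(A)\le x_S\ \text{ for all }Q,S.\tag{4.5}$$
It has size $n^{O(t^2)}$. The cover of Lemma 2.2, with $s=\lceil t\rceil$, gives an integral solution of value at most $2OPT$. Fix an optimal solution and put $x(e)=\sum_{S\ni e}x_S$. Then
$$\sum_ex(e)d(e)\le2OPT.\tag{4.6}$$

For $v\in V$, let $\mu(v)\ge1$ be the weight of the edge from $v$ to its father in $T_0$. Put $\mu(r)=t$. The total mass $\mu(V\cup\{r\})$ is at most $2OPT$.

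Now fix $j\in\{1,2,3\}$, and give each edge the *length* $\ell(e)=\lceil d(e)/\Lambda_j\rceil$. An edge is *long* if $\ell(e)\ge2$, in which case $\ell(e)\le2d(e)/\Lambda_j$. In all cases $\ell(e)\le d(e)$. A path of length $L$ has at most $L$ edges and weight at most $L\Lambda_j$. Let $B(v,L)\subseteq V\cup\{r\}$ denote the closed ball for these lengths.

A vertex $v\in V$ is *dense* if $\mu(B(v,49\rho))\ge\rho M$, and we then put $\sigma(v)=49\rho$. Otherwise $v$ is *sparse*. In that case $B(v,49\rho)$ avoids $r$ and has fewer than $\rho M$ vertices.

For sparse $v$, follow $T_0$ from $v$ towards $r$ until the path first leaves $B(v,\rho)$. Each edge used is the father edge of a vertex of this ball, so $\mu(B(v,\rho))\ge\rho$. We can therefore choose $\sigma(v)\in\{\rho,7\rho\}$ with
$$\mu\big(B(v,7\sigma(v))\big)\le\sqrt M\,\mu\big(B(v,\sigma(v))\big).\tag{4.7}$$

For each $\sigma\in\{\rho,7\rho,49\rho\}$, choose a maximal set of vertices $c$ with $\sigma(c)=\sigma$ whose balls $B(c,\sigma)$ are pairwise disjoint. These vertices are the *centers*. The *cell* of a center $c$ is $B(c,2\sigma(c))$. By maximality, the cells cover $V$. For a sparse center $c$, let $w(c)$ be the sum of $x(e)d(e)$ over the edges with at least one end in $B(c,3\sigma(c))$.

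**Lemma 4.2.** *There are at most $2OPT/(\rho M)$ dense centers and at most $4OPT/\rho$ sparse centers. The sum of $w(c)$ over the sparse centers is at most $8\sqrt M\,OPT$.*

*Proof.* The first two bounds follow from disjointness and the lower bounds on the masses of the balls.

For the third, fix a vertex $v$ and $\sigma\in\{\rho,7\rho\}$. Consider the centers $c$ with $\sigma(c)=\sigma$ and $v\in B(c,3\sigma)$. Let $c^*$ minimize $\mu(B(c,\sigma))$ among them. Their disjoint balls $B(c,\sigma)$ all lie in $B(c^*,7\sigma)$, so by (4.7) there are at most $\sqrt M$ such centers. Each edge is thus counted at most $4\sqrt M$ times, and (4.6) gives the result. □

A center $c$ is *cheap* if it is sparse and $w(c)\le\rho\Lambda_j/12$. Let $Z$ be a sample of branches of rate $48Kx$. A *repair* for a cheap center $c$ is a set $F$ of edges inside $B(c,3\sigma(c))$ such that $d(F)\le4w(c)$ and $F$, together with the branches of $Z$, serves the cell of $c$.

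**Lemma 4.3.** *Each cheap center has a repair with probability at least $1-K^{-2}$.*

*Proof.* Write $\sigma=\sigma(c)$, and choose $L$ uniformly in $\{2\sigma,\dots,3\sigma-1\}$. The expected number of vertices at distance exactly $L$ from $c$ is at most $\rho M/\sigma\le M$.

An edge $e$ leaves $B(c,L)$ for at most $\ell(e)$ values of $L$, and only if it has an end in $B(c,3\sigma)$. The expected sum of $x(e)$ over the long edges leaving $B(c,L)$ is therefore at most $2w(c)/(\sigma\Lambda_j)\le1/6$.

By Markov's inequality, we can fix $L$ with both of the following properties:

- the set $P$ of vertices at distance exactly $L$ from $c$ has size at most $3M=(K\ln K)/10$;
- the long edges leaving $Q=B(c,L)$ have total $x$-value at most $1/2$.

We have $Q\subseteq V$ and $|Q|\le t$, so we may draw $A$ from $p_Q$. An edge $e$ occurs in a branch of $A$ with probability at most $x(e)$. Let $F(A)$ be the set of occurring edges with both ends in $Q$. Call $A$ *good* if $d(F(A))\le4w(c)$ and no long edge leaving $Q$ occurs. Then $A$ is good with probability at least $1-1/4-1/2=1/4$.

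Conditioned on being good, $A$ contains $S$ with probability at most $4x_S$. Apply Lemma 4.1, taking for $h_S(s)$ the depth of $s$ in $S$, or $\infty$ if $s\notin S$. With probability at least $1-K^{-2}$, some good $A$ satisfies $h_Z\le h_A$ on $P$.

We claim that $F(A)$ is then a repair. Take $v\in Q$ and a branch $S\in A$ containing $v$. Follow $S$ from $v$ towards $r$, and let $s$ be the last vertex before this path first leaves $Q$. The next edge has length one, so $s\in P$. Some branch of $Z$ reaches $s$ in at most $h_A(s)\le h_S(s)$ edges. Continuing from $s$ to $v$ along $S$ uses only edges of $F(A)$. The total number of edges is at most the depth of $v$ in $S$, hence at most $k$. Finally, $Q$ contains the cell of $c$. □

### 4.3. The algorithm

The algorithm maintains a growing edge set $H$. Put $k_j=1+196j\rho$. To *connect $v$ at stage $j$* means to add to $H$ a cheapest path from $r$ to $v$ with at most $k_j$ edges, where edges already in $H$ are free. We use three rounds, each of which divides our bound on the cost of a connection by $\tau^{1/5}$.

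**[BallRounding]**

*input:* an instance of Min $k$-depthSTP$_r[t]$;

*output:* a feasible tree.

1. Solve (4.5) and draw a sample $Z$ of rate $48Kx$.
2. Let $H$ be the union of $T_0$ and the branches of $Z$.
3. For $j=1,2,3$, compute the centers for $\Lambda_j$, and for each center $c$:
   - if $c$ is cheap and has a repair, add one to $H$;
   - otherwise, if the cell of $c$ contains a vertex not served by $H$, connect one such vertex at stage $j-1$.
4. For each $\rho$-piece of $T_0$ containing a vertex not served by $H$, connect one such vertex at stage $3$.
5. Return a breadth-first search tree of $H$ rooted at $r$.

A repair lies in a ball with at most $t$ vertices, so it can be found by enumeration. Connections are found by dynamic programming. The sampling probabilities can be rounded up to dyadic rationals within a factor two, which affects only constants. The running time is thus polynomial for fixed $t$.

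**Theorem 4.4.** *For $k\ge600$ and $\tau\ge\tau_0$, the algorithm [BallRounding] returns a feasible tree of expected weight $O(\sqrt{\tau/\ln\tau})\,OPT$.*

*Proof.* We first show that the following statement holds at all times after round $j$, where round $0$ means Step 2.

$(*_j)$ *Every vertex not served by $H$ can be connected at stage $j$ at cost at most $k\Lambda_j$.*

For $j=0$, use the edge to the root, since $k\Lambda_0=t$. Now let $j\ge1$, and let $v'$ be unserved after round $j$. It lies in a cell of that round, and this cell was not repaired. So some vertex $v$ of the cell was connected, and $H$ contains a path from $r$ to $v$ with at most $k_{j-1}$ edges.

The distance from $v$ to $v'$ is at most $4\cdot49\rho=196\rho$. A shortest path between them has at most $196\rho$ edges and weight at most $196\rho\Lambda_j\le k\Lambda_j$. This proves $(*_j)$.

Since $T_0\subseteq H$, each connection in Step 4 brings its whole piece within $k_3+2\rho\le600\rho\le k$ edges of $r$. The output is therefore feasible.

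It remains to bound the expected weight of $H$. Step 2 contributes at most $(1+96K)OPT$. In round $j$, each connection costs at most $k\Lambda_{j-1}\le t$. By Lemmas 4.2 and 4.3, the round has the following contributions.

- The repairs cost at most $4\sum_cw(c)=O(\sqrt M)\,OPT$.
- The dense centers cost at most $2t\,OPT/(\rho M)=O(\tau/M)\,OPT$.
- At most $96\sqrt M\,OPT/(\rho\Lambda_j)$ sparse centers are not cheap. They cost $O(\sqrt M\,\tau^{1/5})\,OPT$.
- The cheap centers without a repair have expected cost at most $4t\,OPT/(\rho K^2)=O(\ln\tau)\,OPT$.

In Step 4, the piece containing $r$ is already served. This step thus costs at most $(n/\rho)k\Lambda_3=O(\tau^{2/5})\,OPT$.

Since $M=\Theta(\sqrt{\tau\ln\tau})$, we have $\tau/M=O(K)$ and $\sqrt M\,\tau^{1/5}=O(\tau^{9/20}\ln^{1/4}\tau)=O(K)$. Every contribution is $O(K)\,OPT$. □

### 4.4. The threshold

Theorem 1.3 is the combination of Proposition 2.3 and Theorem 3.6.

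*Proof of Theorem 1.2.* For (i), suppose first that $\tau\le\tau_0$. Since $\ln t\ge\ln(1+\tau)$, we have $\tau=O(\varphi)$, and Proposition 2.1 applies.

Suppose next that $\tau>\tau_0$. Proposition 2.3 gives the factor $O(\ln t)$. If $k\ge600$, Theorem 4.4 gives the factor $O(\sqrt{\tau/\ln\tau})$. If $k<600$, the same bound follows from $\ln t\le\ln(1+600\tau)$. The better of the two factors is $O(\varphi)$.

For (ii), put $R=\lfloor\varphi/8\rfloor$, and let $\varphi_0$ be a large constant. If $\varphi\ge\varphi_0$, then $R\ge R_0$. The definition of $\varphi$ also gives $2R\le\ln t$ and $16R^2\ln R\le\tau$. By Theorem 3.5, $\beta(k,t)\ge\varepsilon R/2\ge1+\varepsilon\varphi/32$.

If $\varphi<\varphi_0$, then Proposition 2.4 and the inequality $\varphi\le\tau$ give $\beta(k,t)\ge1+\varepsilon_0\varphi/(\varphi_0+4)$. □

## 5. Conclusion

Assuming $NP\not\subseteq BPP$, we have determined $\beta(k,t)-1$ up to an absolute constant for all fixed $k$ and $t$. The error $(t-1)/k$ in Monnot's bound has the optimal order exactly when it stays bounded. Instances with two weights are, up to constants, as hard as those using the whole interval $[1,t]$.

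Three questions remain open. First, does $\beta(k,t)/\sqrt{\tau/\ln\tau}$ have a limit in the middle regime? Second, can the reduction of Theorem 3.5 be made deterministic, so that $P\ne NP$ suffices? Third, our algorithms treat $t$ as a constant. Which factors are achievable when $k$ and $t$ are part of the input?
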